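\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Rigidity of Markov processes with small asymptotic variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The worst-case asymptotic variance $\sigma^2$ of a Markov process with singular-value gap
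$\gamma$ is at most $2/\gamma$, with equality under reversibility. We ask which processes
have $\sigma^2\ll1/\gamma$, and show that the only mechanism is rotation on a single circle.
Up to a universal factor, $\sigma^2$ equals the operator-norm distance from the inverse
generator to that of a pure rotation with speed $\gamma$. In particular, either
$\sigma^2\asymp1/\gamma$, or the smallest singular values of the generator are close to
$\gamma,\gamma,2\gamma,2\gamma,\ldots$

As a consequence, we determine the worst-case standard deviation of empirical averages at
every time $t$. For every Markov process with a positive gap, it is within universal constants of
\[
\frac{\sigma}{\sigma+\sqrt t}+\frac{|\sin(\gamma t/2)|}{\gamma t}.
\]
We give applications to random walks on groups and to a hypoelliptic shear.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting and motivation}
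Let $(X_t)_{t\ge0}$ be a jointly measurable stationary Markov process on a standard Borel
space $S$, whose invariant law $\mu$ is not a point mass. We assume that its semigroup
$(P_t)$ is strongly continuous on the complex space $L^2(\mu)$, and write $L$ for the generator
and $L^2_0(\mu)$ for the centered functions. Inner products are conjugate-linear in the first
variable. The \textit{singular-value gap} of \cite{Cha,Xu} is
\[
\gamma:=\inf\{\|Lf\|: f\in\Dom(L)\cap L^2_0(\mu),\ \|f\|=1\}.
\]
We assume $\gamma>0$ throughout. By Lemma 2 of \cite{Xu}, the \textit{Green operator}
$G:=(-L)^{-1}$ then exists on $L^2_0(\mu)$, and $\|G\|=1/\gamma$.

The accuracy of the empirical average $\mu_tg:=\frac1t\int_0^tg(X_s)\,ds$ is measured at finite
and at infinite time by
\[
\Delta_t^2:=\sup_g\Var(\mu_tg),\qquad
\sigma^2:=\sup_g\sigma_g^2,\qquad
\sigma_g^2:=\lim_{t\to\infty}t\Var(\mu_tg),
\]
where the suprema run over unit vectors of $L^2_0(\mu)$. By Lemma 5 of \cite{Xu},
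$\sigma_g^2=2\Re\inner g{Gg}$, so that $\sigma^2=\|G+G^*\|\le2/\gamma$. Extending the
finite-state results of \cite{Cha}, Corollary 1 and Theorem 3 of \cite{Xu} give
\begin{equation}\label{known}
\Delta_t\le\frac2{\sqrt{\gamma t}},\qquad
\sup_{s\in[t,2t]}\Delta_s\ge\frac1{\frac32\gamma t+3},\qquad
\Big|\Delta_t^2-\frac{\sigma^2}t\Big|\le\frac4{\gamma^2t^2}.
\end{equation}

A reversible process has $\sigma^2=2/\gamma$. Without reversibility, the time scales $\sigma^2$
and $1/\gamma$ can be far apart.

\begin{example}\label{circle}
Following Example 1 of \cite{Xu}, take $L=\partial_\theta^2+\alpha\partial_\theta$ on
$\T=\mathbb R/2\pi\Z$, with $\alpha$ large. The eigenvalues of $G$ are $(k^2-i\alpha k)^{-1}$
for $k\ne0$, hence
\[
\gamma=\sqrt{1+\alpha^2},\qquad \sigma^2=\frac2{1+\alpha^2}\ll\frac1\gamma .
\]
Both orders of magnitude survive if we run, independently, any reversible process with spectral
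gap at least $\alpha^2$. The state space therefore need not look like a circle.
\end{example}

We ask the inverse question: \textit{what must a Markov process look like if its asymptotic
variance is much smaller than its gap predicts?} Operator theory alone imposes no structure,
since any unitary group whose generator is invertible has $G+G^*=0$. For Markov processes,
we find that Example \ref{circle} already shows everything that can happen. There is one
rotating phase, and all other information is lost on the time scale $\sigma^2$.

\subsection{Main results}
To allow for atoms of $\mu$, we equip $\hat S:=S\times[0,1]$ with the product $\hat\mu$ of $\mu$
and Lebesgue measure. A \textit{phase} is a measurable map $\Theta:\hat S\to\T$ whose law
is uniform. For $\omega>0$, the Green operator of the pure rotation $\omega\partial_\theta$,
read through $\Theta$, is given by
\[
G_\Theta^\omega\,e^{ik\Theta}:=\frac{i}{k\omega}\,e^{ik\Theta},\qquad k\in\Z\setminus\{0\}.
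\]
An operator defined on a closed subspace of $L^2(\hat\mu)$, such as $G$ or $G_\Theta^\omega$, is
always extended by zero on the orthogonal complement. In the following statements, $C$ and the
constants implied by $\asymp$ are universal.

\begin{theorem}\label{main}
For every Markov process as above,
\[
\frac12\,\sigma^2\ \le\ \inf_{\Theta}\,\|G-G^\gamma_\Theta\|\ \le\ C\sigma^2 ,
\]
where the infimum is over all phases.
\end{theorem}

The content is in the upper bound: control of the symmetric part of $G$ determines the
antisymmetric part, with an error of the same order. To spell out some consequences, let
$\gamma=\gamma_1\le\gamma_2\le\cdots$ be the singular values of $L$ in the min-max sense,
\[
\gamma_k:=\inf_{\dim V=k}\ \sup_{f\in V,\,\|f\|=1}\|Lf\|.
\]
Here $V$ runs over subspaces of $\Dom(L)\cap L^2_0(\mu)$, and $\inf\emptyset=\infty$.

\begin{corollary}\label{structure}\leavevmode
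\begin{enumerate}
\item[(i)] For every $k\ge1$,
\[
\Big|\frac1{\gamma_k}-\frac1{\lceil k/2\rceil\gamma}\Big|\le C\sigma^2 .
\]
\item[(ii)] If $\sigma>0$, there is a phase $\Theta$ such that
$\|f-\E[f\mid\Theta]\|\le C\sigma^2\|Lf\|$ for all $f\in\Dom(L)$.
\item[(iii)] $\sigma=0$ if and only if the process is isomorphic, modulo null sets, to the pure
rotation of $\T$ with speed $\gamma$.
\end{enumerate}
\end{corollary}

For instance, either of the conditions $\gamma_2\ge1.01\gamma$ and $\gamma_3\le1.99\gamma$
forces $\sigma^2\asymp1/\gamma$. In the language of \cite{Xu}, part (ii) implies that the local
singular-value gap on the functions orthogonal to all functions of $\Theta$ is at least
$1/(C\sigma^2)$.

Our second result closes the distance between the upper and lower bounds in \eqref{known}.

\begin{theorem}\label{profile}
For every $t>0$,
\begin{align*}
&\text{(i)}\qquad \Big|\Delta_t^2-\frac{4\sin^2(\gamma t/2)}{\gamma^2t^2}\Big|\le\frac{C\sigma^2}t,\\
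&\text{(ii)}\qquad \Delta_t\asymp\frac{\sigma}{\sigma+\sqrt t}+\frac{|\sin(\gamma t/2)|}{\gamma t}.
\end{align*}
\end{theorem}

The last bound in \eqref{known} determines $\Delta_t$ only for $t\gg(\gamma\sigma)^{-2}$.
Theorem \ref{profile} covers all times, with no supremum over a window. It also describes the
separation between the $t^{-1}$ and $t^{-1/2}$ regimes, which was left unexplored in \cite{Xu}.
The first regime occupies the range $\gamma^{-1}\ll t\ll(\gamma\sigma)^{-2}$, and within that
range $\Delta_t$ must dip to order $\sigma/\sqrt t$ at each multiple of $2\pi/\gamma$.

\subsubsection{Outline}
In section \ref{consequences} we reduce Theorem \ref{main} to a statement about discrete-time
chains and derive the other results from it. In section \ref{cells section} we cut the state
space into cells of measure about $\gamma\sigma^2$ and replace the process by a finite chain.
In section \ref{cycle section} we show that the cells are arranged along one cycle, and that
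conservation of the current around this cycle identifies the Green operator. Section
\ref{applications} contains two applications.

\subsection{Related literature}
The closest work is \cite{Xu}, from which we take the quantity $\sigma^2$ and the rotation
examples, together with its predecessor \cite{Cha}. Eberle and L\"orler \cite{EL} show that
$1/\gamma$ is equivalent to the relaxation time of the time-averaged semigroup, and that the
inverse gap of two independent copies is equivalent to the usual $L^2$-relaxation time. The
full singular system of a finite chain is used in \cite{BK} to expand hitting times. Rotations
and directed cycles serve as examples in all these papers. We are not aware of an earlier
converse such as Theorem \ref{main}, or of a two-sided estimate for $\Delta_t$ valid at all times.

Finite chains that minimize asymptotic variance are studied in \cite{FHY,CCHP}, and Hamiltonian
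cycles appear as minimizers of mean hitting times in \cite{BM}. Those results concern optimizers
on a fixed state space. Corollary \ref{structure}(iii) is close to the classical consequence of
Rokhlin's lemma that an aperiodic flow has almost invariant sets. The argument of a slow
eigenfunction is used as the phase of a stochastic oscillator in \cite{TL}, and winding numbers
of eigenvectors are used to localize eigenvalues in \cite{KOI}. We use such a winding number to
find the cycle, but our phase is built from the cycle itself.

Several steps adapt standard ideas. These are the Perron--Frobenius argument for the modulus of
an eigenfunction (Lemma \ref{wave}), the maximal ergodic lemma \cite{Gar} (Lemma \ref{spread}),
the co-area proof of Cheeger's inequality \cite{LS} and the extraction of expanders by penalized
density \cite{KS} (Lemma \ref{expander}), the C\'ea and Aubin--Nitsche estimates \cite{Cia}
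(Lemma \ref{lump}), and the identity behind the Trotter--Kato theorem \cite{Kat} (Theorem
\ref{profile}(i)). Recognizing a cycle by excluding large tripods is a theme of coarse graph
theory \cite{GP}.

\section{Gap and asymptotic variance determine empirical variance}\label{consequences}

\subsection{Passage to discrete time}
Let $K\ge1$. By a \textit{$K$-chain} we mean a Markov kernel $P$ on a standard Borel space, with
invariant law $\mu$, such that $I-P$ has a bounded inverse $G$ on $L^2_0(\mu)$ and
$\|G+G^*\|\le K$. Sections \ref{cells section} and \ref{cycle section} are devoted to the
following statement.

\begin{proposition}\label{discrete}
For every $K$-chain there are a phase $\Theta$ and $\omega>0$ such that
$\|G-G_\Theta^\omega\|\le C(K)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Since $G_\Theta^\gamma$ is skew-adjoint, $\sigma^2=\|G+G^*\|\le2\|G-G^\gamma_\Theta\|$.

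For the upper bound, take $\tau>\sigma^2$. The Markov operator $P=(I-\tau L)^{-1}$ satisfies
$(I-P)^{-1}=I+G/\tau$ on $L^2_0(\mu)$, so it defines a $3$-chain. Proposition \ref{discrete} gives
$\Theta$ and, after rescaling, $\omega$ with $\|G-G_\Theta^\omega\|\le C\tau$. Comparing the
norms of these two operators, we get
$\|G_\Theta^\omega-G_\Theta^\gamma\|=|1/\omega-1/\gamma|\le C\tau$. Now let $\tau\downarrow\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{structure}]
We have $1/\gamma_k=\sup_{\dim V=k}\inf_{g\in V,\|g\|=1}\|Gg\|$. This expression is $1$-Lipschitz
in the operator $G$, and for $G_\Theta^\gamma$ it equals $1/(\lceil k/2\rceil\gamma)$. This
proves (i). For (ii), the range of $G_\Theta^\gamma$ consists of functions of $\Theta$, and
$f-\mu f=-GLf$ is within $\|G-G_\Theta^\gamma\|\,\|Lf\|$ of that range.

A pure rotation has $\sigma=0$. Conversely, if $\sigma=0$, then $G$ is skew-adjoint and, by (i),
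compact. Since $L$ is real, there is a unit vector $\phi$ with $L\phi=i\gamma\phi$. Expanding the
square gives $\E|\phi(X_t)-e^{i\gamma t}\phi(X_0)|^2=0$. Thus $|\phi|$ is invariant, so
$|\phi|=1$, and $L\phi^k=ik\gamma\phi^k$ for $k\in\Z$. The functions $\phi^k$ are orthonormal, and
by (i) those with $k\ne0$ account for all singular values of $G$. As $G$ is injective on
$L^2_0(\mu)$, the $\phi^k$ form a basis of $L^2(\mu)$. Hence $\arg\phi$ is the required isomorphism.
\end{proof}

\subsection{Variance at finite times}
In this subsection $P_t$ is restricted to $L^2_0(\mu)$. Put
\[
W_t:=\int_0^tP_s\,ds=G-P_tG,\qquad V_t:=\int_0^tW_s\,ds=tG-GW_t .
\]
Expanding the square of the time integral gives $t^2\Var(\mu_tg)=2\Re\inner g{V_tg}$. In particular,
$t^2\Delta_t^2=\|V_t+V_t^*\|$.

\begin{proposition}[Lower bound at every time]\label{lower}
For all $t>0$, we have $\Delta_t\ge\sigma/(\sigma+\sqrt t)$.
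\end{proposition}

\begin{proof}
Let $g$ be a centered unit vector. Since $W_sg=G(g-P_sg)$,
\[
\frac d{ds}\|W_sg\|^2=2\Re\inner{P_sg}{W_sg}=2\Re\inner g{W_sg}-\sigma^2_{g-P_sg}.
\]
Integrating, we obtain
\[
\|W_tg\|^2+\int_0^t\sigma^2_{g-P_sg}\,ds=t^2\Var(\mu_tg)\le t^2\Delta_t^2 .
\]
The map $h\mapsto\sigma_h$ is a seminorm bounded by $\sigma\|h\|$, and
$g=\frac1tW_tg+\frac1t\int_0^t(g-P_sg)\,ds$. By Cauchy--Schwarz,
$\sigma_g\le\sigma\Delta_t+\sqrt t\,\Delta_t$. Take the supremum over $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
Fix a phase, and set $G^\circ=G_\Theta^\gamma$ and $\varepsilon=\|G-G^\circ\|$. Let
$P_t^\circ,W_t^\circ,V_t^\circ$ be the operators above for the rotation, acting on centered
functions of $\Theta$. In the strong sense,
\[
\frac d{ds}\,G^\circ P^\circ_{t-s}P_sG=P^\circ_{t-s}(G-G^\circ)P_s ,
\]
so $\|G^\circ(P_t^\circ-P_t)G\|\le\varepsilon t$. In the identity
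\[
GW_t-W_t^\circ G^\circ=(G-G^\circ)W_t+G^\circ(P^\circ_t-P_t)G+W_t^\circ(G-G^\circ),
\]
each term on the right has norm at most $\varepsilon t$. Hence $\|V_t-V_t^\circ\|\le4\varepsilon t$.
The eigenvalue of $V_t^\circ+V_t^{\circ*}$ on $e^{ik\Theta}$ is
$4\sin^2(k\gamma t/2)/(k\gamma)^2$, which is largest at $k=1$. Theorem \ref{main} now gives (i).

Let $a=2|\sin(\gamma t/2)|/(\gamma t)$ and $b=\sigma/(\sigma+\sqrt t)$. Both $a$ and $\Delta_t$ lie in
$[0,1]$, so (i) gives $|\Delta_t-a|\le\min\{1,C\sigma/\sqrt t\}\le C'b$. Together with
$b\le\Delta_t$, this proves (ii).
\end{proof}

\begin{remark}[Sharpness and scope]
The error in Corollary \ref{structure}(i) has the correct order, as Example \ref{circle} shows
with $k\approx2\alpha$. Unlike \eqref{known}, our results have no analog for a general invariant
subspace of observables. On the span of finitely many Fourier modes of an irrational rotation of
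a torus, the asymptotic variance vanishes while the singular values can be incommensurable.
\end{remark}

\section{Reduction to a finite chain}\label{cells section}

In this section and the next, $P$ is a $K$-chain, $L=P-I$, and $N:=\|G\|$. The positive constants
$c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $K$. Proposition \ref{discrete} is
trivial for bounded $N$, so we assume that $N$ is large in terms of $K$.

It is convenient to use the measure $m:=N\mu$ and the flux $Q(dx,dy):=m(dx)P(x,dy)$.
\textit{From now on, norms and inner products of functions are those of $L^2(m)$.} Operator
norms are unaffected, and $\mu f$ still denotes the mean under $\mu$. Let
\[
D(f):=\iint|f(y)-f(x)|^2\,Q(dx,dy)=2\Re\inner f{-Lf}=\inner{Lf}{(G+G^*)Lf}.
\]
Jensen's inequality and the bound on $G+G^*$, applied also to the adjoint chain, give
\begin{equation}\label{basic}
\|Lf\|^2\le D(f)\le K\|Lf\|^2,\qquad D(f)\le K\|L^*f\|^2 .
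\end{equation}
In particular, $D(Gg)$ and $D(G^*g)$ are at most $K\|g\|^2$.

\subsection{Three consequences of positivity}

\begin{lemma}[A slow oscillation]\label{wave}
There is a centered function $\phi$ with $\|\phi\|^2=N$ such that
\[
\Big\|L\phi-\frac iN\phi\Big\|\le\frac C{N^{3/2}},\qquad D(\phi)\le\frac CN,\qquad
\|G^*\phi+iN\phi\|\le C\sqrt N,\qquad \big\||\phi|-1\big\|\le C .
\]
In particular, $\inner\phi{L\phi}=i+O(1/N)$.
\end{lemma}

\begin{proof}
The self-adjoint operator $H=(G-G^*)/2i$ satisfies $\|G-iH\|\le K/2$, and complex conjugation
shows that its spectrum is symmetric. So there is a centered $v\neq0$ with
$\|Gv-iNv\|\le2K\|v\|$. Scale $v$ so that $\phi:=Gv$ has $\|\phi\|^2=N$. Then
$\|L\phi\|=\|v\|\le2N^{-1/2}$, which bounds $D(\phi)$, and
\[
r:=L\phi-\tfrac iN\phi=-\tfrac iN(Gv-iNv)
\]
has norm at most $CN^{-3/2}$. Applying $G$ to the definition of $r$ gives $G\phi=iN(\phi+Gr)$.
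The third bound follows, since $\|G+G^*\|\le K$.

For the last bound, consider the Markov operator $U=(I-NL)^{-1}$. For centered real $h$, put
$u=Uh$. Then $\|h-u\|=N\|Lu\|\ge\|u\|$, which is equivalent to
\begin{equation}\label{half}
\inner h{(I-U)h}\ge\tfrac12\|h\|^2 .
\end{equation}
From $(1+i-NL)\phi=\phi-Nr$ we get $\phi=\int_0^\infty e^{-(1+i)t}e^{tNL}(\phi-Nr)\,dt$. Therefore
$|\phi|\le U|\phi|+NU|r|$, and $\inner{|\phi|}{(I-U)|\phi|}\le N\|\phi\|\|r\|\le C$.
Let $a=\mu|\phi|\le1$. By \eqref{half}, $N(1-a^2)=\||\phi|-a\|^2\le C$, and so
$\||\phi|-1\|^2=2N(1-a)\le C$.
\end{proof}

\begin{lemma}[Small sets are left quickly]\label{small}
There is $\delta=\delta(K)\in(0,1)$ such that $Q(A,A^c)\ge2\delta\,m(A)$ whenever $m(A)\le1$.
\end{lemma}

\begin{proof}
Let $a=m(A)\in(0,1]$, $R_\lambda=(\lambda-L)^{-1}$ and $u_\lambda=R_\lambda(\one_A-\mu(A))$. By
positivity, the function
\[
b(\lambda):=\inner{\one_A}{R_\lambda\one_A}
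=\frac{a^2}{\lambda N}+\lambda\|u_\lambda\|^2+\frac12D(u_\lambda)
\]
is decreasing in $\lambda>0$. We have $\|LR_\lambda\|\le1$, because
$\|(\lambda-L)u\|^2=\lambda^2\|u\|^2+\lambda D(u)+\|Lu\|^2$. Consequently $D(u_\lambda)\le Ka$, and
$R_\lambda$ has norm at most $N$ on centered functions. For $\lambda=1/(8N)$, the resolvent
identity then gives $\|u_\lambda\|^2\le4\|u_{1/N}\|^2\le4Nb(1/N)$. Hence
\[
b(1/N)\le b(\lambda)\le8a^2+\tfrac12b(1/N)+\tfrac12Ka,
\]
so $b(1/N)\le(16+K)a$.

On the other hand, let $q=Q(A,A^c)$. A union bound gives $\inner{\one_A}{P^k\one_A}\ge a-kq$, and
thus $\inner{\one_A}{e^{tL}\one_A}\ge a-tq$. Integrating against $e^{-t/N}$ up to
$t_0=\min\{N,a/q\}$ yields $b(1/N)\ge at_0/(2e)$. So $t_0\le2e(16+K)$. As $N$ is large,
this bounds $a/q$.
\end{proof}

By a \textit{density} we mean a nonnegative $g\in L^2(m)$ with $\int g\,dm=1$. Note that
$\|g\|^2\ge1/N$. The spread of a function under $g$ is measured by
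\[
\osc_g(f):=\inf_{z\in\mathbb C}\int|f-z|\,g\,dm .
\]

\begin{lemma}[A potential is spread out on its own source]\label{spread}
Let $g$ be a density.
\begin{enumerate}
\item[(i)] For every $1$-Lipschitz $\Phi:\mathbb R\to\mathbb R$,
$\ \big|\int\Phi(Gg)\,g\,dm-\mu\Phi(Gg)\big|\le\frac K2\|g\|^2$.
\item[(ii)] $\mu|Gg|+2\osc_g(\phi)\ge1-C\|g\|$.
\item[(iii)] If $\|g\|\le c$, there is $f$ with $D(f)\le C\|g\|^2$ and $\osc_g(f)\ge1/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=Gg$, so that $(I-P)u=g-1/N$. For $z\in\mathbb R$ and $E=\{u>z\}$,
\[
\int_Eg\,dm-\mu(E)=\int_E(I-P)(u-z)\,dm\ge\int(u-z)_+\,dm-\int P(u-z)_+\,dm=0 .
\]
Thus the law of $u$ under $g\,dm$ stochastically dominates its law under $\mu$. The two means differ
by $\inner g{Gg}\le K\|g\|^2/2$, and the monotone coupling gives (i).

For (ii), estimate $\inner\phi u=\inner{G^*\phi}g$ in two ways using Lemma \ref{wave}:
\[
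N|\inner\phi g|-C\sqrt N\|g\|\le|\inner\phi u|\le N\mu|u|+\big\||\phi|-1\big\|\,\|u\|
\le N\mu|u|+CN\|g\| .
\]
It remains to note that $1-C\|g\|\le\int|\phi|g\,dm\le|\inner\phi g|+2\osc_g(\phi)$.

Since $\mu u=0$, we have $\mu|u-z|\ge\frac12\mu|u|$ for all $z\in\mathbb C$. By (i) and (ii),
$\osc_g(u)+\osc_g(\phi)\ge2/5$ when $\|g\|$ is small. One of $u$ and $\phi$ then satisfies (iii).
\end{proof}

\subsection{Partition into cells}
Write $w(E,F)=Q(E,F)+Q(F,E)$, and let $f_B$ denote the average of $f$ over a set $B$.

\begin{lemma}\label{expander}
Every set $A$ with $Q(A,A^c)<\delta\,m(A)$ contains a set $B$ such that $\frac12\le m(B)\le C$ and
\begin{equation}\label{local poincare}
\int_B|f-f_B|^2\,dm\le C\iint_{B\times B}|f(y)-f(x)|^2\,Q(dx,dy)\qquad\text{for all } f\in L^2(m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(x)=(1+x)^{-1/2}$, and let $\rho$ be the supremum of
\[
\frac{Q(B,B)}{m(B)}+\delta\psi(m(B))
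\]
over $B\subset A$ of positive measure. Taking $B=A$ shows that $\rho>1-\delta$. By Lemma
\ref{small}, sets with $m(B)\le1$ give at most $1-\delta$. Hence the functional
\[
\Psi(B):=Q(B,B)+\delta\,m(B)\psi(m(B))-\rho\,m(B),\qquad B\subset A,
\]
is nonpositive, and for each $\eta\in(0,\frac12)$ there is $B_0$ with $m(B_0)>1$ and
$\Psi(B_0)>-\eta^2$. Subsets of $A$ modulo null sets form a complete space for the metric
$m(B\triangle B')$, and $\Psi$ is continuous. Ekeland's variational principle \cite{Eke} therefore
provides $B\subset A$ with $m(B\triangle B_0)\le\eta$ and
\[
\Psi(B')\le\Psi(B)+\eta\,m(B\triangle B')\qquad\text{for all }B'\subset A.
\]

Let $b=m(B)\in[\frac12,N]$, and let $E\subset B$ have $m(E)\le b/2$. Since $\psi$ is decreasing,
\[
-\eta\,m(E)\le\Psi(B)-\Psi(B\setminus E)-\Psi(E)
\le w(E,B\setminus E)-\delta\,m(E)\big(\psi(b/2)-\psi(b)\big).
\]
Choosing $\eta$ small in terms of $N$ and $\delta$, we obtain $w(E,B\setminus E)\ge cb^{-1/2}m(E)$.
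Integrating over the level sets of a real function $f$ with median $z$ on $B$ gives
\begin{equation}\label{coarea}
\iint_{B\times B}|f(y)-f(x)|\,Q(dx,dy)\ge cb^{-1/2}\int_B|f-z|\,dm .
\end{equation}

If $b$ is large, Lemma \ref{spread}(iii) applies to $g=\one_B/b$. Passing to a real or imaginary
part, we get a real $f$ with $D(f)\le C/b$ and $\osc_g(f)\ge1/10$. The left side of
\eqref{coarea} is then at most $\sqrt{bD(f)}\le C$, while the right side is at least $c\sqrt b$.
Thus $b\le C$. Finally, \eqref{local poincare} follows by applying \eqref{coarea} to $(f-z)|f-z|$
and using Cauchy--Schwarz.
\end{proof}

The part of the space to which Lemma \ref{expander} does not apply can be moved elsewhere at
bounded cost. We defer the proof of this fact to Appendix \ref{appendix}.

\begin{lemma}\label{transport}
Suppose that $Q(A,A^c)\ge\delta\,m(A)$ for all $A\subset Z$. Then there is a Markov kernel $\kappa$
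from $Z$ to $Z^c$ such that $\int_Z\kappa(x,\cdot)\,m(dx)\le Cm$ and
\[
\int_Z\int|f(y)-f(x)|^2\,\kappa(x,dy)\,m(dx)\le CD(f)\qquad\text{for all }f\in L^2(m).
\]
\end{lemma}

We extend the chain to $\hat S$ by resampling the second coordinate at every step. The Green
operator becomes $G\oplus I$, so it changes by at most $1$ in norm, and we obtain a
$(K+2)$-chain. We keep the notation $m$ and $D$. If $f_0(x)=\int_0^1f(x,u)\,du$, then
\begin{equation}\label{extension}
D(f)=D(f_0)+2\|f-f_0\|^2 .
\end{equation}

\begin{proposition}\label{cells}
There is a finite partition of $\hat S$ into cells of $m$-measure between $1/2$ and $C$, whose
conditional expectation $\Pi$ satisfies $\|f-\Pi f\|^2\le CD(f)$ for all $f\in L^2(\hat S)$.
\end{proposition}

\begin{proof}
Use Lemma \ref{expander} to remove disjoint sets $B_1,B_2,\ldots$ from $S$, as long as the
remainder contains a set $A$ with $Q(A,A^c)<\delta\,m(A)$. This stops after at least one and at
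most $2N$ steps, and Lemma \ref{transport} applies to the final remainder $Z$. Put
$B_j\times[0,1]$ in the $j$-th cell. For $x\in Z$, split $\{x\}\times[0,1]$ into intervals of
lengths $\kappa(x,B_j)$, and put the $j$-th interval in the $j$-th cell. That cell has measure
between $m(B_j)$ and $Cm(B_j)$.

For $f\in L^2(S)$, compare $f$ on the $j$-th cell with the constant $f_{B_j}$. Lemma
\ref{transport} and \eqref{local poincare} give
\[
\|f-\Pi f\|^2\le CD(f)+C\sum_j\int_{B_j}|f-f_{B_j}|^2\,dm\le CD(f).
\]
The general case follows from \eqref{extension}.
\end{proof}

\subsection{Lumping the cells}

\begin{lemma}\label{lump}
Let $\Pi$ be the conditional expectation of a finite partition of the state space of a $K$-chain,
and suppose that $\|f-\Pi f\|^2\le MD(f)$ for all $f$. Then the chain $\Pi P\Pi$ on the set of
cells has a Green operator $\bar G$, and
\[
\|G-\bar G\|\le2MK+\sqrt{MK}.
\]
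\end{lemma}

\begin{proof}
If $f=\Pi f$ and $\Pi Lf=0$, then $D(f)=0$, so $Lf=0$ and $f$ is constant. Thus $\bar G$ exists.
By \eqref{basic}, both $(I-\Pi)G$ and $G(I-\Pi)=((I-\Pi)G^*)^*$ have norm at most $\sqrt{MK}$.
Let $g=\Pi g$ be centered and put $e=Gg-\bar Gg$. Then $\Pi Le=0$, so
\[
\|Le\|^2\le D(e)=2\Re\inner{(I-\Pi)Gg}{-Le}\le2\sqrt{MK}\,\|g\|\,\|Le\| .
\]
Hence $e=-G(I-\Pi)Le$ has norm at most $2MK\|g\|$. To finish, write
$G-\bar G=(G-\bar G)\Pi+G(I-\Pi)$.
\end{proof}

In particular, lumping with $M\le C$ changes $N$ by $O(1)$ and produces a $K'$-chain, with $K'$
depending only on $K$. The lumped Dirichlet form is the restriction of the original one, up to the
factor $1+O(1/N)$ from renormalizing $m$. All lemmas of this section apply to the new chain.

\section{The finite chain follows a single cycle}\label{cycle section}

We now lump the cells of Proposition \ref{cells}, enlarge $K$, and reuse the notation
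$S,P,G,N,m,\phi$ for the resulting chain. Thus $S$ is finite and $1/K\le m(x)\le K$ for all $x\in S$.

\subsection{Rare transitions can be ignored}

\begin{lemma}\label{graph}
There is a connected graph on $S$, with degrees at most $C$, such that
\begin{equation}\label{graph energy}
D(f)\asymp\sum_{x\sim y}|f(y)-f(x)|^2 .
\end{equation}
Its closed balls satisfy $r\le|\mathsf B(x,r)|\le Cr$ for all integers $1\le r\le|S|$.
\end{lemma}

\begin{proof}
For $\eta\in(0,1)$, join $x\ne y$ if $\max\{P(x,y),P(y,x)\}\ge\eta$. Fix $x$, and let $p$ be the sum
of those $P(x,y)$ that are less than $\eta$. We claim that $p\le C\sqrt\eta$, with $C$
independent of $\eta$. If $p>0$, consider the density
\[
g(y)=\frac{P(x,y)\one_{\{P(x,y)<\eta\}}}{p\,m(y)},\qquad \|g\|^2\le\frac{K\eta}p .
\]
Either $p\le C\eta$, or Lemma \ref{spread}(iii) provides $f$ with
\[
\frac{C\eta}p\ge D(f)\ge m(x)\,p\int|f-f(x)|^2g\,dm\ge\frac p{25K}.
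\]
The claim holds in both cases.

For any $f$, split $Lf(x)=\sum_yP(x,y)(f(y)-f(x))$ according to whether $P(x,y)\ge\eta$, and apply
Cauchy--Schwarz to each part. With \eqref{basic}, this gives
\[
D(f)\le K\|Lf\|^2\le C\sum_{x\sim y}|f(y)-f(x)|^2+C\sqrt\eta\,D(f).
\]
Fix $\eta=\eta(K)$ so small that the last term can be absorbed. Every edge has $w(x,y)\ge\eta/K$,
and $\sum_yw(x,y)\le2K$. This gives the other half of \eqref{graph energy} and the degree bound.
The graph is connected, because $D(f)=0$ only for constant $f$.

Let $d$ be the graph distance. Summing along a geodesic, we deduce from \eqref{graph energy} that
\begin{equation}\label{holder}
|f(y)-f(x)|^2\le C\,d(x,y)\,D(f).
\end{equation}
If a ball $B=\mathsf B(x,r)$ has large measure, apply Lemma \ref{spread}(iii) to $\one_B/m(B)$. Then
\eqref{holder} gives $1/25\le Cr/m(B)$, so $|B|\le Cr$. The lower bound on $|B|$ holds in any
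connected graph.
\end{proof}

\subsection{Existence of a long cycle}
A cycle $(x_k)_{k\in\Z_n}$ in the graph is \textit{isometric} if $d(x_j,x_k)$ equals the distance
between $j$ and $k$ in $\Z_n=\Z/n\Z$.

\begin{lemma}\label{long cycle}
The graph contains an isometric cycle $\mathcal C$ of length $n\ge cN$.
\end{lemma}

\begin{proof}
Since $\||\phi|-1\|\le C$, every ball of radius $\lfloor\sqrt N\rfloor$ contains a point where
$||\phi|-1|\le CN^{-1/4}$. By \eqref{holder} and $D(\phi)\le C/N$, a bound of this form holds
everywhere, and $\phi$ changes by $O(N^{-1/2})$ across an edge. So the principal value
$\vartheta(x,y):=\arg(\phi(y)/\phi(x))$ is an antisymmetric function on edges, and
$\sum_{x\sim y}\vartheta(x,y)^2\le C/N$. Its sum along any closed walk lies in $2\pi\Z$.

Suppose that all these sums vanish. Then $\phi=|\phi|e^{i\theta}$ for a real function $\theta$ with
increments $\vartheta$ on edges, and $D(\theta)\le C/N$ by \eqref{graph energy}. Stationarity gives
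$\sum_{x,y}Q(x,y)(\theta(y)-\theta(x))=0$. Using $|\sin u-u|\le u^2$ and Cauchy--Schwarz, we get
\begin{align*}
|\Im\inner\phi{L\phi}|
&=\Big|\sum_{x,y}Q(x,y)\,|\phi(x)||\phi(y)|\sin(\theta(y)-\theta(x))\Big|\\
&\le D(\theta)+C\big\||\phi|-1\big\|\,D(\theta)^{1/2}\le CN^{-1/2}.
\end{align*}
This contradicts Lemma \ref{wave}.

Take a shortest closed walk with nonzero sum, and let $n$ be its length. A shortcut between two of
its positions would split it into two shorter closed walks whose sums add up to the original
sum. So the walk is an isometric cycle. By Cauchy--Schwarz, $(2\pi)^2\le Cn/N$.
\end{proof}

\subsection{Absence of branches}

\begin{lemma}\label{no branch}
Every vertex is within distance $C$ of $\mathcal C$.
\end{lemma}

\begin{proof}
Let $s$ be a large integer, to be fixed in terms of $K$. The constants below do not depend on $s$,
and we may assume that $N\ge s^2$ and $n\ge100s$. By connectedness, it suffices to rule out a
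vertex $z_3$ at distance exactly $10s$ from $\mathcal C$.

Let $o\in\mathcal C$ be nearest to $z_3$, and let $\ell_3$ be a geodesic from $o$ to $z_3$. Let
$\ell_1,\ell_2$ be the two arcs of $\mathcal C$ of length $10s$ starting at $o$, with endpoints
$z_1,z_2$. Then
\begin{equation}\label{legs}
d(z_j,\ell_k)\ge5s\qquad\text{for }j\ne k.
\end{equation}
For $k\le2$, this follows from the isometry of $\mathcal C$ and the choice of $z_3$. For $k=3$, the
point of $\ell_3$ at distance $t$ from $o$ is at distance at least $\max\{t,10s-t\}$ from $z_1$ and $z_2$.

Let $g_j$ be the density proportional to the indicator of $\mathsf B(z_j,s)$, and let $f_j=Gg_j$.
Then $\|g_j\|^2\le C/s$ and $D(f_j)\le C/s$.

\smallskip
\noindent\underline{Step 1: each potential is nearly constant on the other two legs.}
We show that
\begin{equation}\label{constancy}
|f_j(y)-f_j(o)|\le Cs^{-1/4}\qquad\text{for }y\in\mathsf B(z_k,s),\ k\ne j.
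\end{equation}
Join $o$ to $y$ by a simple path $\ell$ of length at most $11s$ that stays within distance $s$ of
$\ell_k$. The cutoff $\chi=(1-d(\cdot,\ell)/s)_+$ is supported in $\mathsf B(o,12s)$. By Lemma
\ref{graph}, $\|\chi\|^2\le Cs$ and $D(\chi)\le C/s$. By \eqref{legs}, $g_j$ vanishes on the support
of $\chi$, so $Lf_j=1/N$ there.

Put $\varepsilon=s^{-1/4}$ and $h=\varepsilon e^{if_j/\varepsilon}$. Taylor's formula gives
\[
|Lh|\le|Lf_j|+\frac\Gamma{2\varepsilon},\qquad
\Gamma(x):=\sum_{x'}P(x,x')|f_j(x')-f_j(x)|^2 .
\]
Since $m(x)\ge1/K$, we have $\|\Gamma\|^2\le KD(f_j)^2\le C/s^2$. Moreover,
\[
L(\chi h)(x)=\chi(x)Lh(x)+\sum_{x'}P(x,x')(\chi(x')-\chi(x))h(x').
\]
By \eqref{basic},
\[
D(\chi h)\le K\|L(\chi h)\|^2
\le C\Big(\frac s{N^2}+\frac1{\varepsilon^2s^2}+\frac{\varepsilon^2}s\Big)\le Cs^{-3/2}.
\]
Across an edge, $f_j$ changes by at most $Cs^{-1/2}\le\varepsilon$. Its increment is therefore at
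most twice that of $h$ in modulus. As $\chi=1$ on $\ell$, summing along $\ell$ and using
\eqref{graph energy} gives $|f_j(y)-f_j(o)|^2\le CsD(\chi h)$. This proves \eqref{constancy}.

\smallskip
\noindent\underline{Step 2: these constants are nearly zero.}
For $j\ne k$,
\[
\inner{g_k}{f_j}+\inner{g_j}{f_k}=\inner{g_k}{(G+G^*)g_j}=O(1/s).
\]
By \eqref{constancy}, $f_j(o)+f_k(o)=O(s^{-1/4})$ for each of the three pairs. Hence
$f_j(o)=O(s^{-1/4})$ for every $j$. In particular, $f_1=O(s^{-1/4})$ on the support of $g_2$, and
$f_2=O(s^{-1/4})$ on the support of $g_1$.

\smallskip
\noindent\underline{Step 3: averaging two sources halves the spread.}
Let $g=(g_1+g_2)/2$ and $f=Gg=(f_1+f_2)/2$. By Step 2,
\[
\int|f|g\,dm=\frac14\int|f_1|g_1\,dm+\frac14\int|f_2|g_2\,dm+O(s^{-1/4}).
\]
Applying Lemma \ref{spread}(i) to each of $g,g_1,g_2$, we obtain
\begin{equation}\label{halving}
\mu|f|=\tfrac14\mu|f_1|+\tfrac14\mu|f_2|+O(s^{-1/4}).
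\end{equation}
However, $f_1$ and $f_2$ are close under $\mu$. Indeed, for $u=f_1-f_2$, \eqref{holder} gives
\[
\|u\|^2=\inner{G^*u}{g_1-g_2}\le C\sqrt{sD(G^*u)}\le C\sqrt s\,\|u\|,
\]
so $\mu|u|\le\|u\|/\sqrt N\le Cs^{-1/2}$. Now \eqref{halving} reads
$\mu|f_1|=\frac12\mu|f_1|+O(s^{-1/4})$, that is, $\mu|f_1|\le Cs^{-1/4}$.

On the other hand, $\osc_{g_1}(\phi)\le C\sqrt{s/N}$ by \eqref{holder}, so Lemma \ref{spread}(ii)
gives $\mu|f_1|\ge1-Cs^{-1/2}$. This is a contradiction once $s$ is large in terms of $K$.
\end{proof}

\subsection{The current determines the Green operator}
Assign each vertex to a nearest vertex of $\mathcal C$. By Lemma \ref{no branch}, the resulting $n$
classes have bounded diameter, and hence bounded size. Join the points of each class by
geodesics. Each edge is used a bounded number of times, so \eqref{graph energy} shows that the
hypothesis of Lemma \ref{lump} holds with $M\le C$.

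We lump a second time, enlarge $K$, and again reuse our notation. We now have a $K$-chain on $\Z_n$
with $1/K\le m(k)\le K$ and
\begin{equation}\label{cycle energy}
D(u)\asymp\sum_{k\in\Z_n}|\nabla u(k)|^2,\qquad\nabla u(k):=u(k+1)-u(k).
\end{equation}
The lower bound holds because the edges of $\mathcal C$ are edges of the graph. For the upper
bound, the isometry of $\mathcal C$ ensures that adjacent vertices are assigned to points at bounded
distance in $\Z_n$.

\begin{lemma}\label{current}
After reversing the orientation of $\Z_n$ if necessary, there is $J\ge c$ such that for all $u,v$,
\begin{equation}\label{current bound}
\Big|\inner u{Lv}-J\sum_k\overline{u(k)}\,\nabla v(k)\Big|\le C\,D(u)^{1/2}D(v)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For each ordered pair $(x,y)$, choose a shortest arc from $x$ to $y$, and let
$e_{xy}(k)\in\{0,\pm1\}$ be its signed crossing of the edge $(k,k+1)$. Since
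$e_{xy}(k)-e_{xy}(k-1)=\one_{x=k}-\one_{y=k}$, stationarity shows that the current
\[
J:=\sum_{x,y}Q(x,y)e_{xy}(k)
\]
does not depend on $k$. Choose the orientation so that $J\ge0$. In
\[
\inner u{Lv}=\sum_{x,y}Q(x,y)\sum_ke_{xy}(k)\,\overline{u(x)}\,\nabla v(k),
\]
replacing $u(x)$ by $u(k)$ produces the main term of \eqref{current bound}. Put
$T_{xy}(a)=|\sum_ke_{xy}(k)a(k)|$. All crossings along one arc have the same sign, so the error is at most
\[
\sum_{x,y}Q(x,y)\,T_{xy}(|\nabla u|)\,T_{xy}(|\nabla v|).
\]
By Cauchy--Schwarz and \eqref{cycle energy}, it suffices to show that
$\sum_{x,y}Q(x,y)T_{xy}(a)^2\le C\sum_k|a(k)|^2$ for every $a$. If $\sum_ka(k)=0$, then $a$ is a
gradient and this is \eqref{cycle energy}. If $a\equiv1$, then
$T_{xy}(a)\le n|e^{2\pi iy/n}-e^{2\pi ix/n}|$, and \eqref{cycle energy} bounds the sum by $Cn$. The
general case follows by orthogonal decomposition.

Finally, take $u=v=\phi$ in \eqref{current bound}. Lemma \ref{wave} gives
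$\frac12\le CJ\|\phi\|D(\phi)^{1/2}+C/N\le CJ+C/N$, so $J\ge c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{discrete}]
The extension to $\hat S$ and the two lumpings have changed the Green operator by $O(1)$. It is
therefore enough to approximate the Green operator $G$ of the chain on $\Z_n$, whose states we
regard as subsets of $\hat S$. Let $\Pi$ be the conditional expectation of this partition.

Divide the circle $\mathbb R/N\Z$ into consecutive arcs $I_k$ of lengths $m(k)$. Since $\hat S$ has no
atoms, we can map the $k$-th subset to $I_k$ so that $m$ is pushed forward to Lebesgue measure.
Multiplying this map by $2\pi/N$ defines a phase $\Theta$. With $\omega=2\pi J/N$, the operator
$G^\circ=G_\Theta^\omega$ is the Green operator of translation with speed $J$ on $\mathbb R/N\Z$.
For any $b$, the derivative of $G^\circ b$ has norm at most $\|b\|/J$. The Poincar\'e inequality on
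the arcs $I_k$ and the skew-adjointness of $G^\circ$ give
\begin{equation}\label{off diagonal}
\|G^\circ(I-\Pi)\|=\|(I-\Pi)G^\circ\|\le C .
\end{equation}

Let $a,b$ be centered functions on $\Z_n$. Put $u=G^*a$, and let $v(k)$ be the value of the piecewise
linear function $G^\circ b$ at the left endpoint of $I_k$. Then
\[
J\,\nabla v(k)=-m(k)b(k),\qquad D(v)\le C\|b\|^2,\qquad\|G^\circ b-v\|\le C\|b\| .
\]
The two terms on the left of \eqref{current bound} are
\[
\inner u{Lv}=-\inner av,\qquad
J\sum_k\overline{u(k)}\,\nabla v(k)=-\inner ub=-\inner a{Gb}.
\]
Since $D(u)\le K\|a\|^2$, we conclude that $|\inner a{(G-G^\circ)b}|\le C\|a\|\|b\|$. In other words,
$\|G-\Pi G^\circ\Pi\|\le C$. Together with \eqref{off diagonal}, this proves the proposition.
\end{proof}

\section{Applications}\label{applications}

We return to continuous time. Symmetry can rule out the rotating phase, and then the gap alone
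determines the empirical variance.

\begin{proposition}[Symmetry criterion]\label{symmetry}
Let a family of measure-preserving bijections of $S$ commute with the semigroup. Suppose that
$\inner f{Gf}$ is real whenever $f\in L^2_0(\mu)$ is a common eigenfunction of the family. Then,
with universal constants,
\begin{equation}\label{diffusive}
\sigma^2\asymp\frac1\gamma,\qquad
\Delta_t\asymp\min\Big\{1,\frac1{\sqrt{\gamma t}}\Big\}\quad\text{for all }t>0.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\|G-G_\Theta^\gamma\|<1/(4\gamma)$ for some phase. The two largest eigenvalues of the
self-adjoint operator $G_\Theta^\gamma/i$, with multiplicity, are $1/\gamma$ and $1/(2\gamma)$. By the
min-max principle, the spectrum of $H=(G-G^*)/2i$ above $3/(4\gamma)$ consists of one simple
eigenvalue. Since $H$ commutes with the family, the corresponding eigenvector $f$ is a common
eigenfunction. But $\Im\inner f{Gf}=\inner f{Hf}>0$, contrary to the hypothesis. Theorem \ref{main} now
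gives $C\sigma^2\ge1/(4\gamma)$, and Theorem \ref{profile} gives the estimate for $\Delta_t$.
\end{proof}

\subsection{Random walks on groups}
Consider a continuous-time random walk with $\gamma>0$ on a compact metrizable group, where $\mu$ is
Haar measure. The semigroup commutes with the translations on one side, whose common
eigenfunctions are the multiples of one-dimensional characters. If all these characters are real,
then \eqref{diffusive} holds. This covers the symmetric groups, the nonabelian finite simple groups
and the compact connected semisimple Lie groups, with constants independent of the group and of
the step distribution. For example, the shuffle of $n$ cards in Theorem 2.8 of \cite{Cha} has
$\gamma\asymp n^{-3}$. When run at rate one, it therefore has $\sigma^2\asymp n^3$ and
$\Delta_t\asymp\min\{1,\sqrt{n^3/t}\}$.

\subsection{A shear of arbitrary strength}
Let $L=\partial_y^2+\alpha\sin(y)\partial_x$ on $\T^2$. Section 5.2 of \cite{Xu} proves that
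$\gamma>0$ for $\alpha=1$, by an argument that applies to every $\alpha\ne0$. The semigroup commutes
with translations in $x$ and with the map $(x,y)\mapsto(-x,-y)$. A common eigenfunction has the form
$e^{ikx}u(y)$, and the second symmetry forces $k=0$. On functions of $y$ alone, $L$ acts as the
self-adjoint operator $\partial_y^2$. Proposition \ref{symmetry} applies, so the upper bound
$\Delta_t\le2/\sqrt{\gamma t}$ is sharp for all $t\ge1/\gamma$, up to a constant independent of $\alpha$.

\appendix
\section{Omitted details}\label{appendix}

\begin{proof}[Proof of Lemma \ref{transport}]
Let $\tilde P=(P+P^*)/2$, and let $\tilde Q(dx,dy)=m(dx)\tilde P(x,dy)$ be its symmetric flux. For
$f\ge0$ supported on $Z$, integration over the level sets of $f^2$ gives
\[
2\delta\|f\|^2\le\iint|f(y)^2-f(x)^2|\,Q(dx,dy)\le2\|f\|D(f)^{1/2}.
\]
Hence $\inner f{\tilde Pf}=\|f\|^2-\frac12D(f)\le(1-\delta^2/2)\|f\|^2$. The operator
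$\one_Z\tilde P\one_Z$ is self-adjoint and preserves positivity, so its norm is at most $1-\delta^2/2$.
With $\rho=1-\delta^2/4$, the series
\[
h:=\sum_{k\ge0}\rho^{-k}(\one_Z\tilde P)^k\one_Z
\]
converges in $L^2(m)$. Its sum vanishes off $Z$, and satisfies $h\ge1$ and $\tilde Ph\le\rho h$ on $Z$.

For $x\in Z$, put $a(x,y)=h(x)^2/(h(x)^2+h(y)^2)$. We have $1-a(x,y)\le h(y)/(2h(x))$, and also
$a(x,y)\le h(x)/(2h(y))$ when $y\in Z$. Therefore
\[
\int a(x,y)\,\tilde P(x,dy)\ge1-\frac\rho2\quad(x\in Z),\qquad
\int_Za(x,y)\,\tilde P(y,dx)\le\frac\rho2\quad(y\in Z).
\]
Run a chain $(Y_j)$ with initial measure $m|_Z$ and transitions proportional to
$a(x,y)\tilde P(x,dy)$, and stop it when it leaves $Z$. Let $\beta=\rho/(2-\rho)<1$. By induction,
the two displayed bounds and the symmetry of $\tilde Q$ show that on the event $\{Y_j\in Z\}$, the
distribution of $Y_j$ is at most $\beta^jm$ and that of $(Y_j,Y_{j+1})$ is at most $2\beta^j\tilde Q$.

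In particular, the chain leaves $Z$ almost surely. Let $\kappa(x,\cdot)$ be the law of its exit point
when $Y_0=x$. Summing over $j$ gives $\int_Z\kappa(x,\cdot)\,m(dx)\le2m/(1-\beta)$. By Minkowski's
inequality,
\[
\Big(\int_Z\int|f(y)-f(x)|^2\,\kappa(x,dy)\,m(dx)\Big)^{1/2}
\le\sum_{j\ge0}\big(2\beta^jD(f)\big)^{1/2}\le CD(f)^{1/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{CCHP12}

\bibitem[BK26]{BK} T. M. van Belle and A. Klimovsky,
\emph{Hitting times of non-reversible Markov chains via the singular value decomposition},
arXiv:2611.40113.

\bibitem[BM20]{BM} V. Borkar and L. Miclo,
\emph{On the fastest finite Markov processes}, J. Math. Anal. Appl. 481 (2020).

\bibitem[Cha25]{Cha} S. Chatterjee,
\emph{Spectral gap of nonreversible Markov chains}, arXiv:2310.10876.

\bibitem[CCHP12]{CCHP} T.-L. Chen, W.-K. Chen, C.-R. Hwang and H.-M. Pai,
\emph{On the optimal transition matrix for Markov chain Monte Carlo sampling},
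SIAM J. Control Optim. 50 (2012).

\bibitem[Cia78]{Cia} P. G. Ciarlet,
\emph{The Finite Element Method for Elliptic Problems}, North-Holland, 1978.

\bibitem[EL26]{EL} A. Eberle and F. L\"orler,
\emph{Relaxation times of non-reversible Markov processes}, arXiv:2607.10801.

\bibitem[Eke74]{Eke} I. Ekeland,
\emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974).

\bibitem[FHY92]{FHY} A. Frigessi, C.-R. Hwang and L. Younes,
\emph{Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the
simulation of Markov random fields}, Ann. Appl. Probab. 2 (1992).

\bibitem[Gar65]{Gar} A. M. Garsia,
\emph{A simple proof of E. Hopf's maximal ergodic theorem}, J. Math. Mech. 14 (1965).

\bibitem[GP23]{GP} A. Georgakopoulos and P. Papasoglu,
\emph{Graph minors and metric spaces}, arXiv:2305.07456.

\bibitem[Kat66]{Kat} T. Kato,
\emph{Perturbation Theory for Linear Operators}, Springer, 1966.

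\bibitem[KOI26]{KOI} A. Kolchinsky, N. Ohga and S. Ito,
\emph{Cycle affinity and winding localize eigenvalues of Markov generators}, arXiv:2605.15884.

\bibitem[KS96]{KS} J. Koml\'os and E. Szemer\'edi,
\emph{Topological cliques in graphs II}, Combin. Probab. Comput. 5 (1996).

\bibitem[LS88]{LS} G. F. Lawler and A. D. Sokal,
\emph{Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of
Cheeger's inequality}, Trans. Amer. Math. Soc. 309 (1988).

\bibitem[TL14]{TL} P. J. Thomas and B. Lindner,
\emph{Asymptotic phase for stochastic oscillators}, Phys. Rev. Lett. 113 (2014).

\bibitem[Xu26]{Xu} R. Xu,
\emph{Singular-value gap of nonreversible Markov processes}, arXiv:2606.01683.

\end{thebibliography}

\end{document}
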